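# AWGN Channel under Time-Varying Amplitude Constraints: Every Bounded Symmetric Distribution Is, after Scaling, a Component of an Optimal Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unit-variance AWGN channel with an i.i.d. amplitude constraint that only the transmitter observes, causally. This models an energy harvesting transmitter without a battery. We ask which distributions can occur in a capacity achieving input when the law of the energy arrivals may be chosen. We prove that every symmetric distribution of bounded support occurs, after scaling to a sufficiently narrow interval. We construct arrivals of energy at most 3 for which the optimal distribution on Shannon strategies is unique and consists of the scaled distribution and two full-amplitude mass points. Thus the optimal input can have a uniform component or a Cantor component. If the prescribed distribution has no mass near the origin, the arrivals can be chosen to have a density. If it has finite support, they can be chosen to take finitely many values. In particular, for every even $M\ge4$, suitable arrivals with $M$ levels in $[0,3]$ force $M+1$ mass points, so the peak energy does not bound the number of mass points.

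## I. Introduction

We study a transmitter that harvests its energy and cannot store it. The channel is

$$Y_i=X_i+N_i,\qquad |X_i|\le A_i=\sqrt{E_i},\qquad i=1,\ldots,n,$$

where the noise is i.i.d. standard Gaussian. The arrivals $E_i$ are bounded, i.i.d., and independent of the noise and the message. The transmitter learns $E_i$ just before it chooses $X_i$, and the receiver never learns it. Ozel and Ulukus [1] introduced this model for a finite energy alphabet and obtained its capacity from Shannon's theorem on causal state information [2]. A code symbol is then a *strategy*, which specifies a channel input for each possible arrival. The same capacity expression appears for general arrivals in [3].

For a static amplitude constraint $A$, Smith [4] proved that the optimal input has finitely many mass points. Discreteness was later established for other noise laws [5], for conditionally Gaussian channels [6], for fading channels with receiver side information [7], and for a general class of analytic scalar channels [8]. In Smith's channel, the number of mass points was shown to be $O(A^2)$ in [9]. A recent preprint [10] shows that it is asymptotic to a constant times $A^{4/3}$.

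For the time-varying constraint, [1] states that the optimal distribution has finite support when the energy alphabet is finite. It also finds binary, ternary and quaternary optima for on-off arrivals. The survey [11] reports that discrete signaling is optimal without a battery, and describes the finiteness as an experimental observation. We neither use nor contradict the finiteness statement for finite alphabets.

These works fix the channel and describe its optimal input. Here the channel has a whole distribution as a parameter, so the question can be reversed: *which inputs are optimal for some energy source?* The closest result known to us is that an input distribution can be made optimal by tailoring an average cost function to it [12]. That argument does not apply, for two reasons:

1. The function at our disposal is a tail probability, so it must be monotone.
2. The prescribed strategies must beat all measurable functions of the arrival.

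In this paper, we show that symmetry is the only restriction on the shape of a narrow component centered at the origin. Define the *clipping strategy* at level $u$ by

$$c_u(a)=\operatorname{sgn}(u)\min\{|u|,a\}.$$

It sends $u$ when the energy permits and the nearest affordable value otherwise, a rule used for achievability with a battery in [3]. Let $V$ have an arbitrary symmetric distribution $\rho$ on $[-1,1]$. For every small $\delta>0$, we construct arrivals with $E_i\le3$ for which the unique optimal distribution is the law of $c_U$, where

$$U=\begin{cases}\delta V&\text{with probability }\theta,\\ \pm\sqrt3&\text{with probability }(1-\theta)/2\text{ each.}\end{cases}\tag{1}$$

The weight $\theta$ tends to a positive constant, numerically about $0.016$, as $\delta\to0$. The statement concerns the code symbol $U$ and not merely the channel input, which inherits a continuous part from continuous arrivals even under a binary code.

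Next, we treat two special classes of arrivals. We show that finitely many levels suffice when $\rho$ has finite support, so no analogue of the bounds in [9], [10] holds in terms of the peak amplitude alone. We also show that the arrivals can have a density when $\rho$ has no mass near the origin.

## II. Time-Varying Amplitude Constraints

Throughout, $b=\sqrt3$, the amplitude $A$ takes values in $[0,b]$, and logarithms are natural.

### A. Gaussian Mixtures

Let $\phi_x$ be the $\mathcal N(x,1)$ density, with $\phi=\phi_0$. Dots denote derivatives with respect to $x$, and unmarked integrals are over the output $y$. Every output density below is a mixture $\mathbb E\phi_X$ with $|X|\le b$.

Since $|\partial_x\log\phi_x(y)|\le|y|+b$, a coupling with $|X-X'|\le d$ gives

$$\left|\log\frac{\mathbb E\phi_X(y)}{\mathbb E\phi_{X'}(y)}\right|\le d(|y|+b).\tag{2}$$

The case $X'=0$ supplies the domination needed for all limits and derivatives taken under integrals. In particular, for two mixtures $g$ and $f$, the divergence $D(g\|f)$ is continuous under weak convergence of the mixing laws. The function $x\mapsto\int\phi_x\log(g/f)$ is likewise continuous as an element of $C^2[-b,b]$.

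### B. Shannon Strategies

A strategy is a Borel function $t$ with $|t(a)|\le a$. We identify strategies that agree almost surely at $A$, and give them the metric $\mathbb E|t(A)-t'(A)|$. The output density of $t$ is $f_t=\mathbb E\phi_{t(A)}$.

For a distribution $F$ on strategies, put

$$f=\int f_t\,dF(t),\qquad i(t)=D(f_t\|f),\qquad \psi_t(x)=\int\phi_x\log\frac{f_t}{f}.$$

The capacity is the supremum of $I_F(T;Y)=\int i\,dF$. For any two strategies, the definitions give

$$i(t')-i(t)=D(f_{t'}\|f_t)+\mathbb E\big[\psi_t(t'(A))-\psi_t(t(A))\big].\tag{3}$$

If another distribution $F'$ has output density $f^\sharp$, we have the standard identity

$$I_{F'}(T;Y)=\int i\,dF'-D(f^\sharp\|f).$$

Suppose that $i\le\gamma$ everywhere, with equality $F$-almost surely. Then $F$ is optimal. Moreover, any optimal $F'$ has $f^\sharp=f$ and is carried by $\{i=\gamma\}$.

Suppose also that $\{i=\gamma\}$ contains only clipping strategies. Then $F'$ is the law of $c_{U'}$ for some $U'\in[-b,b]$ independent of $A$. The output density determines the law of $X=c_{U'}(A)$, because the Gaussian characteristic function has no zeros. Also,

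$$P(\pm X>x)=P(A>x)\,P(\pm U'>x),\qquad 0\le x<b.$$

This determines the law of $U'$ provided that $P(A>x)>0$ for all such $x$. Hence we have the following criterion.

**Lemma 1.** *Let $P(A>a)>0$ for all $a<b$, and let $F$ be the law of $c_U$. Suppose that $i(c_U)=\gamma$ almost surely, and that every $t$ with $i(t)\ge\gamma$ is a clipping strategy with $i(t)=\gamma$. Then $F$ is the unique capacity achieving distribution.*

## III. On-Off Energy Arrivals with $E=3$

Our arrivals will be perturbations of an on-off source whose optimal input is ternary. We choose its output density first and its arrival probability afterwards. Let $s=2+e^{3/2}$, $r=e^{3/2}/s$, and

$$f_*(y)=(1-r)\phi(y)+\frac r2\big(\phi_b(y)+\phi_{-b}(y)\big)=\phi(y)\,\frac{2+\cosh by}{s}.$$

For an arrival probability $p$, define

$$g_{p,x}=(1-p)\phi+p\phi_x,\qquad D_p(x)=D(g_{p,x}\|f_*),\qquad \Gamma(p)=D_p(b)-D_p(0).$$

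The value $D_p(0)=D(\phi\|f_*)$ does not depend on $p$.

### A. A Numerical Inequality

The only numerical fact that we need is $\Gamma(r)<0$. Substituting $z=by$ gives $\Gamma(r)=\int w(z)\,dz$, where

$$w(z)=\frac{e^{-z^2/6}}{\sqrt{6\pi}}\,h(z),\qquad h(z)=\frac{2+e^z}{s}\log\frac{2+e^z}{2+\cosh z}+\log\frac{2+\cosh z}{s}.$$

We use the following bound for the trapezoidal rule [13, Theorem 5.1]. Suppose that $w$ is analytic in $|\operatorname{Im}z|<d$, tends to zero uniformly at infinity there, and has absolute integral at most $W$ on every horizontal line of this strip. Then

$$\Big|\int w(z)\,dz-\sum_{k\in\mathbb Z}w(k)\Big|\le\frac{2W}{e^{2\pi d}-1}.$$

Take $d=\pi/2$ and write $x=\operatorname{Re}z$. In the strip, both $2+e^z$ and $2+\cosh z$ have real part at least 2 and modulus at most $3e^{|x|}$. Hence both logarithms in $h$ are analytic and have modulus at most $|x|+3.6$.

Multiplying the $\mathcal N(0,3)$ density by $(2+e^x)/s$ gives a mixture of $\mathcal N(0,3)$ and $\mathcal N(3,3)$. The absolute integral on each line is therefore at most

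$$e^{\pi^2/24}\big[(\sqrt3+3.6)+(3+\sqrt3+3.6)\big]<21,$$

and the quadrature error is below $0.0022$.

Put $w_0=w(0)$ and $w_k=w(k)+w(-k)$ for $k\ge1$. Direct evaluation gives the following values, each to within $10^{-4}$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $w_k$ | −0.1774 | −0.2236 | 0.0171 | 0.1409 | 0.1269 | 0.0699 | 0.0277 | 0.0081 | 0.0018 |

These entries sum to $-0.0086$. For $k\ge9$,

$$h(k)+h(-k)\le\frac{(2+e^k)\log2}{s}+2k\le\frac{e^k}{6},$$

so $\sum_{k\ge9}w_k<0.0005$. Therefore

$$\Gamma(r)<-0.0086+0.0009+0.0005+0.0022<0.\tag{4}$$

### B. Shape of the Mutual Information Density

Let $\ell=\log(f_*/\phi)$, $L(x)=\int\phi_x\ell$, and $q=L''(0)$. With $v=\cosh by$,

$$\ell''(y)=\frac{3(1+2v)}{(2+v)^2}.$$

This expression equals 1 at $v=1$, and its derivative in $v$ is $6(1-v)/(2+v)^3$. Thus $0<\ell''<1$ and $\ell'''<0$ for $y>0$. (This is the borderline case of the GHS inequality for a three-point law [14].) It follows that $0<L''<1$ and

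$$L'''(x)=\int_0^\infty(\phi_x-\phi_{-x})\,\ell'''<0\quad(x>0),\qquad L^{(4)}(0)=\int y\,\phi\,\ell'''<0.$$

Since $L'(0)=0$, the ratio $L'(x)/x$ decreases strictly from $q$ on $x>0$.

Differentiation and integration by parts give

$$D_p'(x)=px\left[K_p(x)-\frac{L'(x)}x\right],\qquad K_p(x)=p\int\frac{\phi_x^2}{g_{p,x}}.\tag{5}$$

For $0\le\lambda\le1$ and fresh standard noise $N'$, the channel $y\mapsto\lambda y+\sqrt{1-\lambda^2}N'$ maps $\phi_x$ to $\phi_{\lambda x}$ and $g_{p,x}$ to $g_{p,\lambda x}$. By data processing for the $\chi^2$ divergence, $K_p$ is nondecreasing on $x\ge0$. The bracket in (5) is therefore strictly increasing on $x>0$, with limit $p-q$ at zero.

For $p=1$ the bracket is positive, so $\Gamma(1)>0$. The function $\Gamma$ is convex, and by (4) it has a zero $p_*\in(r,1)$ with $\Gamma'(p_*)>0$. At $p=p_*$ we have $D_p(0)=D_p(b)$, so the bracket passes from negative to positive on $(0,b)$. Hence $p_*<q$, and $D_{p_*}$ is strictly below its common endpoint value on $(0,b)$.

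Finally, $g_{p_*,b}/\phi$ is proportional to $\alpha+e^z$, where $z=by$ and $0<\alpha<2$ because $p_*>r$. Thus

$$\frac{d}{dz}\log\frac{g_{p_*,b}}{f_*}>\frac{e^z}{2+e^z}-\frac{\sinh z}{2+\cosh z}>0.$$

The last inequality is clear for $z<0$, and follows from $\sinh z<\cosh z\le e^z$ for $z\ge0$. We collect these facts.

**Lemma 2.** *We have $r<p_*<q<1$, $\Gamma(p_*)=0$ and $\Gamma'(p_*)>0$. The maximizers of $D_{p_*}$ on $[-b,b]$ are exactly $0$ and $\pm b$. The function $L''$ is positive, and $\log(g_{p_*,b}/f_*)$ has a positive derivative. Moreover,*

$$\kappa:=6q(1-q)^2-L^{(4)}(0)>0.$$

We put $\theta_*=1-r/p_*>0$. For orientation, $p_*\approx0.70$, $q\approx0.84$ and $\theta_*\approx0.016$. These approximations are not used in the proofs.

## IV. Energy Arrivals with a Prescribed Optimal Input

We now spread the off state over small amplitudes, in such a way that $i(c_u)$ is constant for $|u|\le\delta$. The constant $\kappa$ will ensure that this can be done with a nonnegative density.

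### A. The Perturbed Arrivals

Let $\delta$ be small, $\epsilon=\sqrt\delta$, and $\tau\in\{0,\delta^4\}$. The choice $\tau=\delta^4$ is needed only in Section V-B. We take $\delta$ small enough that

$$r<p_*-\epsilon,\qquad p_*+\epsilon<q-\epsilon,\qquad q+\epsilon<1.$$

We describe $A$ by its tail $G(a)=P(A>a)$. Let $\mathcal G$ be the set of nonincreasing, right-continuous $G:[0,b)\to[0,1]$ such that

- $|G-q|\le\epsilon$ on $[\tau,\delta)$, and
- $G$ equals a constant $p\in[p_*-\epsilon,p_*+\epsilon]$ on $[\delta+\tau,b-\tau)$.

This set is nonempty and convex, and it is compact in $L^1[0,b]$ by Helly's selection theorem. For $G\in\mathcal G$, we have $A\ge b-\tau$ with probability $p$, and $A\le\delta+\tau$ otherwise.

Given $G$ and $\rho$, let $F$ be the law of $c_U$, with $U$ as in (1) and $\theta=1-r/p$. Its output density $f$ is even. For $0\le u\le b$, write

$$f_u=f_{c_u},\qquad j(u)=i(c_u)=i(c_{-u}).$$

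All $O(\cdot)$ constants in this section are independent of $\delta$, $\tau$, $G$ and $\rho$.

With probability $r$, the input $c_U(A)$ is within $\tau$ of $\pm b$. Otherwise it is within $2\delta$ of zero. Thus (2) applies to the pair $f,f_*$ with $d=2\delta$. It applies in the same way to $f_b,g_{p,b}$ and to $f_\delta,\phi$. Consequently,

$$j(\delta)=D_{p_*}(0)+O(\delta),\qquad j(b)-j(\delta)=\Gamma(p)+O(\delta).\tag{6}$$

For the same reason, the even function $L_f(x)=\int\phi_x\log(f/\phi)$ satisfies

$$L_f^{(k)}=L^{(k)}+O(\delta)\quad\text{on }[-b,b],\qquad k\le4.\tag{7}$$

### B. Mutual Information Density of the Clipping Strategies

Taking the expectation of $\phi_{\min(u,A)}=\phi+\int_0^u\mathbf 1\{A>v\}\dot\phi_v\,dv$ gives

$$f_u=\phi+\int_0^uG(v)\dot\phi_v\,dv.\tag{8}$$

Define

$$\Psi(u)=\int\dot\phi_u\log\frac{f_u}f,\qquad J(u)=\int\frac{\dot\phi_u^2}{f_u},\qquad Q(u)=\int\ddot\phi_u\log\frac f{f_u},\qquad H=\frac QJ.$$

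By the Cauchy–Schwarz inequality, $J\ge(\int|\dot\phi_u|)^2=2/\pi$. These functions and $j$ are Lipschitz in $u$ by (8), and $\Psi(0)=0$ because $f$ is even. Almost everywhere,

$$j'=G\Psi,\qquad \Psi'=J\,(G-H).\tag{9}$$

Thus $j$ is constant on $[0,\delta]$ if $G=H$ there. For such a $G$ to be a tail probability, $H$ must decrease. We now show that it does.

Put $B=(u-A)^+\in[0,u]$ and $\beta=\mathbb EB=\int_0^u(1-G(v))\,dv$. In the variable $z=y-u$,

$$R(z):=\frac{f_u(u+z)}{\phi(z)}=\mathbb E\,e^{-Bz-B^2/2}.$$

By Taylor's formula, the functions $\log R$, $R^{-1}$ and $R^{-2}$ equal $-\beta z$, $1+\beta z$ and $1+2\beta z$ respectively, up to errors $O(u^2e^{c|z|})$ for an absolute constant $c$.

The first three derivatives of $\phi_u$ are $\phi(z)$ times $z$, $z^2-1$ and $z^3-3z$. The last two integrate to zero against affine functions, including $\log(\phi_u/\phi)$ and $\beta z$. Therefore

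$$J=1+O(u^2),\qquad Q=L_f''(u)+O(u^2),\qquad \int\dddot\phi_u\log\frac f{f_u}=L_f'''(u)+O(u^2),$$

$$\int\frac{\dot\phi_u\ddot\phi_u}{f_u}=2\beta+O(u^2),\qquad \int\frac{\dot\phi_u^3}{f_u^2}=6\beta+O(u^2).$$

We differentiate the definitions of $Q$ and $J$ using (8), and then substitute these estimates:

$$Q'=\int\dddot\phi_u\log\frac f{f_u}-G\int\frac{\dot\phi_u\ddot\phi_u}{f_u}=L_f'''(u)-2G\beta+O(u^2),$$

$$J'=2\int\frac{\dot\phi_u\ddot\phi_u}{f_u}-G\int\frac{\dot\phi_u^3}{f_u^2}=(4-6G)\beta+O(u^2).$$

It follows that

$$H'(u)=L_f'''(u)-\big[2G(u)+L_f''(0)\,(4-6G(u))\big]\beta+O(u^2).\tag{10}$$

Since $L_f'''(0)=0$ and $\beta\le u$, this is $O(u)$ on all of $[0,b]$. In particular, it is $O(\tau)$ for $u<\tau$. For $\tau\le u<\delta$, the definition of $\mathcal G$ and (7) give

$$G(u)=q+O(\epsilon),\qquad \beta=(1-q)u+O(\epsilon u+\tau),\qquad L_f'''(u)=\big(L^{(4)}(0)+O(\delta)\big)u.$$

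The bracket in (10) is then $6q(1-q)+O(\epsilon)$, and we obtain the main estimate.

**Lemma 3.** *We have $H(0)=q+O(\delta)$. On $[0,b]$, $J(u)=1+O(u^2)$ and, almost everywhere, $H'(u)=O(u)$. For almost every $u\in(0,\delta)$,*

$$H'(u)=-\kappa u+O(\epsilon u+\tau).\tag{11}$$

### C. Optimality among All Strategies

Since $p_*<q$, Lemma 3 lets us fix $\eta\in(0,b/2)$ such that $H>p$ on $[0,\eta]$ for all small $\delta$. We claim that, for small $\delta$, every strategy $t$ with $i(t)\ge j(\delta)$ satisfies one of the following:

- $\psi_t$ is strictly concave on $[-b,b]$ and has its maximum in $(-\eta,\eta)$;
- $\psi_t$ is strictly monotone on $[-b,b]$.

Suppose that the claim fails along a sequence $\delta\to0$, with $\tau$, $G$, $\rho$ and $t$ allowed to vary. Pass to a subsequence on which the conditional law of $t(A)$ given $A\ge b-\tau$ converges weakly, say to $\mu$. On the complementary event, $|t(A)|\le2\delta$. Thus the mixing laws of $f_t$ and $f$ converge to those of $\bar g=\int g_{p_*,x}\,d\mu(x)$ and $f_*$. By (6),

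$$D_{p_*}(0)\le D(\bar g\|f_*)=\int D_{p_*}(x)\,d\mu(x)-\int D(g_{p_*,x}\|\bar g)\,d\mu(x).$$

By Lemma 2, $\mu$ is carried by $\{0,\pm b\}$ and the last integral vanishes. Hence $\mu$ is a point mass at some $x_0\in\{0,\pm b\}$, and

$$\psi_t(x)\longrightarrow\int\phi_x\log\frac{g_{p_*,x_0}}{f_*}\qquad\text{in }C^2[-b,b].$$

If $x_0=0$, the limit is $-L$, which has a negative second derivative and its maximum at zero. If $x_0=\pm b$, the derivative of the limit never vanishes, by Lemma 2 and symmetry. So one of the two alternatives eventually holds. This contradiction proves the claim.

Now suppose that $G\in\mathcal G$ is positive on $[0,b)$ and satisfies

$$j(b)=j(\delta),\qquad G\le H\ \text{ on }[\delta,\delta+\tau],\tag{12}$$

$$\Psi(\delta)=0,\qquad j\le j(\delta)\ \text{ on }[0,\delta],\qquad j(\delta|V|)=j(\delta)\ \text{ a.s.}\tag{13}$$

Then $i(c_U)=j(\delta)$ almost surely. Also $G\le H$ on $[\delta,\eta]$, so $\Psi\le0$ there by (9). Hence $j\le j(\delta)$ on $[0,\eta]\cup\{b\}$.

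Let $i(t)\ge j(\delta)$. By the claim, there is $u\in(-\eta,\eta)\cup\{\pm b\}$ such that, for every $a\in[0,b]$, the point $c_u(a)$ is the unique maximizer of $\psi_t$ on $[-a,a]$. By (3), $i(c_u)\ge i(t)$, with equality only if $t=c_u$. But

$$i(c_u)=j(|u|)\le j(\delta)\le i(t).$$

Hence $t=c_u$ and $i(t)=j(\delta)$, and Lemma 1 applies.

**Lemma 4.** *For $\delta$ below an absolute constant, if $G\in\mathcal G$ is positive on $[0,b)$ and satisfies (12) and (13), then $F$ is the unique capacity achieving distribution.*

### D. Finding the Arrival Distribution

The functions $j$, $J$ and $H$ depend on $G$, so we find $G$ as a fixed point. If $G$ converges in $L^1$, then $p$ converges, and by (8) $f_u(y)$ converges uniformly in $u$ for each $y$. Hence $f(y)$ converges. By dominated convergence, $j$, $J$ and $H$ converge uniformly.

Suppose that we have a rule, continuous in $L^1$, which assigns to each $G\in\mathcal G$ a nonincreasing function $\widetilde G\le1$ on $[0,\delta)$ with $|\widetilde G-q|\le\epsilon$ on $[\tau,\delta)$. When $\tau>0$, we also require $\widetilde G(\delta-)=H(\delta)$. Extend $\widetilde G$ as follows.

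- On $[\delta+\tau,b-\tau)$, let it equal the point $\tilde p$ of $[p_*-\epsilon,p_*+\epsilon]$ nearest to $p-j(b)+j(\delta)$.
- If $\tau>0$, let it fall linearly from $H(\delta)$ to $\tilde p$ on $[\delta,\delta+\tau]$, and from $\tilde p$ to $0$ on $[b-\tau,b]$.

This defines a continuous map of the compact convex set $\mathcal G$ into itself. By Schauder's theorem it has a fixed point $G$, which is positive on $[0,b)$.

Every fixed point satisfies (12) when $\delta$ is small. Indeed, by (6) and $\Gamma'(p_*)>0$, the difference $j(b)-j(\delta)$ is positive at $p=p_*+\epsilon$ and negative at $p=p_*-\epsilon$. Neither endpoint can be fixed, so $p$ is interior and $j(b)=j(\delta)$. If $\tau=0$, the second condition is just $p\le H(\delta)$. If $\tau>0$, it holds because $G(\delta)=H(\delta)$, $G$ falls with slope of order $1/\tau$, and $H'=O(1)$.

It remains to choose a rule whose fixed points satisfy (13). Take $\tau=0$ and

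$$\widetilde G=H\quad\text{on }[0,\delta).$$

By Lemma 3, this function is strictly decreasing and within $O(\delta)$ of $q$, so the rule is admissible. At a fixed point, (9) shows that $\Psi=0$ and $j$ is constant on $[0,\delta]$. Thus (13) holds, and Lemma 4 gives the following theorem.

**Theorem 1.** *There is $\delta_0>0$ with the following property. For every symmetric probability distribution $\rho$ on $[-1,1]$ and every $\delta\in(0,\delta_0)$, there is an amplitude distribution on $[0,\sqrt3]$ whose unique capacity achieving distribution is the law of $c_U$. Here $U$ is given by (1), with $V\sim\rho$ and $\theta=\theta_*+O(\sqrt\delta)>0$. The amplitude distribution consists of atoms at $0$, $\delta$ and $\sqrt3$ and a density on $(0,\delta)$.*

If $\rho$ is uniform, or is the symmetric Cantor distribution, no countable set of strategies achieves the capacity of this channel. Symmetry cannot be dropped, because a unique optimum is invariant under $t\mapsto-t$.

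Equation (9) also shows why Smith's argument does not exclude these examples. Since $G$ jumps at $\delta$, the function $j$ is not analytic there, and its constancy on $[0,\delta]$ does not propagate.

## V. Finite and Continuous Energy Alphabets

In this section, we use two other rules in the fixed point argument. The constants and the threshold on $\delta$ may now depend on the points $x_k$ introduced below.

### A. Finitely Many Energy Levels

Let $\rho$ be carried by $\{0,\pm x_1,\ldots,\pm x_n\}$, where $0=x_0<x_1<\cdots<x_n=1$. Take $\tau=0$. We replace $H$ by a step function with two steps on each interval $[\delta x_{k-1},\delta x_k)$.

We first locate the steps. Cut $[x_{k-1},x_k)$ at a fraction $\omega_k$ of its length. Let $S$ take constant values $S_k^-$ and $S_k^+$ on the left and right pieces, chosen so that $S(x)-x^2$ is orthogonal to $1$ and $x$ on this interval. Let $m_k$ be the mean of $x^2$ on the interval, and let $d_k=x_k^2-x_{k-1}^2$. The unique solution is

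$$S_k^-=m_k-\frac{d_k}{6\omega_k},\qquad S_k^+=m_k+\frac{d_k}{6(1-\omega_k)}.$$

We have $x_k^2-m_k=\lambda_kd_k$, where

$$\lambda_k=\frac{2x_k+x_{k-1}}{3(x_k+x_{k-1})}\in\left(\tfrac12,\tfrac23\right].$$

The choice $\omega_k=1-1/(6\lambda_k)>2/3$ gives $S_k^+=x_k^2$ and $S_k^->m_k-d_k/4>x_{k-1}^2$. We fix slightly larger values of the $\omega_k$, so that

$$S_1^-<S_1^+<S_2^-<\cdots<S_n^+,\qquad S_k^+>x_k^2.\tag{14}$$

Given $G$, put $\Lambda(u)=\int_0^uG(v)\,dv$. Let $\widetilde G$ be constant on each of the $2n$ pieces, scaled by $\delta$, with values determined by

$$\int_{\delta x_{k-1}}^{\delta x_k}(\widetilde G-H)J\,du=\int_{\delta x_{k-1}}^{\delta x_k}(\widetilde G-H)J\Lambda\,du=0,\qquad k=1,\ldots,n.\tag{15}$$

For $0\le x\le1$, Lemma 3 and the definition of $\mathcal G$ give

$$H(\delta x)=H(0)-\tfrac\kappa2\delta^2\big(x^2+O(\epsilon)\big),\qquad J(\delta x)=1+O(\delta^2),\qquad \Lambda(\delta x)=q\delta\big(x+O(\epsilon)\big).$$

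After rescaling, (15) is therefore an $O(\epsilon)$ perturbation of the nonsingular linear system that defines $S$. For small $\delta$, its solution is unique, depends continuously on $G$, and satisfies

$$\widetilde G(\delta x)=H(0)-\tfrac\kappa2\delta^2\big(S(x)+O(\epsilon)\big).$$

By (14), the successive values of $\widetilde G$ strictly decrease, and $\widetilde G<H$ on every right piece. The values are within $O(\delta)$ of $q$, so the rule is admissible.

Consider a fixed point. By (9) and the first equation in (15), $\Psi(\delta x_k)=0$ for every $k$. The second equation and integration by parts give

$$j(\delta x_k)-j(\delta x_{k-1})=\int_{\delta x_{k-1}}^{\delta x_k}\Lambda'\Psi\,du=-\int_{\delta x_{k-1}}^{\delta x_k}\Lambda\Psi'\,du=0.$$

On a left piece, $G-H$ is strictly increasing. So $\Psi$, starting from zero, first decreases and then increases, with either phase possibly empty. On the following right piece, $\Psi$ decreases strictly to zero and hence is positive. Thus $\Psi$ changes sign at most once on the whole interval, from negative to positive, and $j$ never exceeds its common endpoint value. This proves (13), so Lemma 4 applies.

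The atoms of $A$ are $0$, the $n$ scaled cut points, the $n$ points $\delta x_k$, and $b$. We have proved the following.

**Theorem 2.** *Let $\rho$ be a symmetric distribution on $\{0,\pm x_1,\ldots,\pm x_n\}$, with $0<x_1<\cdots<x_n=1$. For all sufficiently small $\delta$, there is an amplitude distribution with exactly $2n+2$ values in $[0,\sqrt3]$ whose unique capacity achieving distribution is the law of $c_U$ in (1), with $\theta=\theta_*+O(\sqrt\delta)>0$. In particular, for every even $M\ge4$, there are arrivals with $M$ energy levels in $[0,3]$ whose optimal distribution has exactly $M+1$ mass points.*

The need for at least $M+1$ points persists under small changes of the $M$ levels and their probabilities. To see this, write $t(a_i)=a_iv_i$ with $v\in[-1,1]^M$. Mutual information is jointly continuous in the channel parameters and the law of $v$, so weak limits of optimizers are optimizers. A weak limit of laws with at most $M$ mass points has at most $M$ mass points, which would contradict uniqueness.

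### B. Arrivals with a Density

Suppose that $\rho((-x_1,x_1))=0$ for some $x_1\in(0,1)$. Take $\tau=\delta^4$ and $u_1=\delta x_1$. Define the continuous function $\widetilde G$ by

$$\widetilde G=H\ \text{ on }[u_1,\delta),\qquad \widetilde G(u)=H(u_1)+\sigma(u_1-u)\ \text{ on }[\tau,u_1],$$

and by linear interpolation on $[0,\tau]$ from $\widetilde G(0)=1$. Choose $\sigma$ to solve the linear equation

$$\int_0^{u_1}(\widetilde G-H)J\,du=0.\tag{16}$$

By (11), for $0\le u\le u_1$,

$$H(u)-H(u_1)=\tfrac\kappa2(u_1-u)\big(u_1+u+O(\epsilon\delta)\big).$$

The interpolation on $[0,\tau]$ changes the constant term in (16) by $O(\delta^4)$ and the coefficient of $\sigma$ by $O(\delta^5)$. Hence (16) reads

$$\tfrac12\sigma u_1^2\big(1+O(\delta^2)\big)=\tfrac13\kappa u_1^3+O(\epsilon\delta^3).$$

Its solution depends continuously on $G$ and equals $\frac23\kappa u_1+O(\epsilon\delta)>0$. Since $H$ decreases on $[u_1,\delta]$ by (11), the rule is admissible.

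At a fixed point, (9) and (16) give $\Psi=0$ on $[u_1,\delta]$, so $j$ is constant there. On $[\tau,u_1]$,

$$G(u)-H(u)=\tfrac\kappa2(u_1-u)\big(\tfrac13u_1-u+O(\epsilon\delta)\big).\tag{17}$$

This is at least a positive constant times $\delta^2$ on $[\tau,u_1/4]$. On $[0,\tau]$ we have $G\ge G(\tau)$ and $H=H(\tau)+O(\tau^2)$, so $G>H$ there as well. Thus $\Psi\ge0$ on $[0,u_1/4]$.

For $u\in[u_1/4,u_1]$, we integrate (9) backward from $u_1$ and use (17) to get

$$\Psi(u)=\tfrac\kappa6(u_1-u)^2\big(u+O(\epsilon\delta)\big)\ge0.$$

Hence $j$ is nondecreasing on $[0,u_1]$. Since $\delta|V|\in[u_1,\delta]$ almost surely, (13) holds and Lemma 4 applies. The fixed point is Lipschitz with $G(0)=1$ and $G(b-)=0$, which gives our last theorem.

**Theorem 3.** *Let $\rho$ be a symmetric distribution on $[-1,1]$ whose support does not contain $0$. For all sufficiently small $\delta$, there is an amplitude distribution with a bounded density on $[0,\sqrt3]$ whose unique capacity achieving distribution is the law of $c_U$ in (1), with $\theta=\theta_*+O(\sqrt\delta)>0$.*

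## VI. Conclusion

We asked which inputs can be optimal for an energy harvesting transmitter without a battery. We showed that, at peak energy 3, a sufficiently narrow copy of any bounded symmetric distribution is a component of the unique optimal input for suitable arrivals. Hence bounded arrivals do not imply discrete signaling, even when they have a density. For finite energy alphabets, the number of mass points can grow at least linearly with the number of levels at a fixed peak energy.

Our arrival laws are tailored to the prescribed input, and the threshold on $\delta$ is not explicit. We leave open whether a standard law, such as uniformly distributed energy, has a discrete optimal input, and whether bounded arrivals can produce an optimal input with no mass points at all.
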